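\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Bidiagonal Decomposition\\ of Vandermonde-Type Matrices of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delgado, Koev, Marco, Mart\'inez, Pe\~na, Persson, and Spasov showed how to remove the singularities that repeated nodes cause in the bidiagonal decomposition of a Vandermonde-type matrix. We prove their theorem by multiplying one recurrence, a weighted form of the recurrence for divided differences, by a scalar. The decomposition then holds at all complex nodes where the matrix and its factors are defined. For the six classes for which those authors give explicit formulas, the same recurrence also produces a decomposition directly, without minors or a previously known factorization. There the nodes may coincide, but must avoid the zeros and poles of certain specified factors of the basis functions.
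\end{abstract}

\end{frontmatter}

\section{Introduction}

Accurate algorithms for totally nonnegative (TN) matrices, those with no negative minors, take as input a product of bidiagonal factors \cite{koev}. For Vandermonde matrices and their relatives, the usual factors have differences of nodes in their denominators. Delgado et al.\ \cite{DKM} cleared these denominators by allowing the factors to have non-unit diagonals. For the Vandermonde matrix with nodes $x,y,z$, their theorem reads
\begin{multline}
\begin{bmatrix}1\\ &1\\ &1&z-y\end{bmatrix}
\begin{bmatrix}1\\ 1&y-x\\ &1&z-x\end{bmatrix}
\\
=
\begin{bmatrix}1\\ &1\\ &1&1\end{bmatrix}
\begin{bmatrix}1\\ 1&1\\ &\frac{z-y}{y-x}&1\end{bmatrix}
\begin{bmatrix}1\\ &y-x\\ &&(z-x)(z-y)\end{bmatrix},
\quad x\ne y.
\label{example}
\end{multline}
The left side recovers the values of a function $f$ from its divided differences $f(x)$, $f[x,y]$, $f[x,y,z]$ by the rules
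\begin{align*}
f(y)&=f(x)+(y-x)f[x,y],\\
f[y,z]&=f[x,y]+(z-x)f[x,y,z],\\
f(z)&=f(y)+(z-y)f[y,z].
\end{align*}
The right side performs the same computation with the second rule multiplied by $z-y$.

We show that this observation proves the general result \cite[Thm.~4.1]{DKM}. The proof in \cite{DKM} introduces a sequence of intermediate diagonal matrices and chains $n-1$ commutation relations. The first relation is verified separately on the diagonal and the subdiagonal, and the others are analogous. Here we treat the whole product as one triangular table and multiply the recurrence of the table by the numerator of the fraction to be cleared. These numerators are the entries of the diagonal matrices of \cite{DKM}, so the underlying cancellation is theirs, but no commutation relations remain to be checked. The extension to arbitrary rank \cite[Cor.~4.1]{DKM} is obtained there from quotients of minors and the identity theorem for meromorphic functions. We need only that a polynomial which vanishes on a nonempty open set is zero.

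The table also shortens the way to explicit formulas. The method of \cite{DKM} requires, for each class of matrices, a separately derived decomposition of the nonsingular case. We dispense with that input for all six classes worked out in \cite{DKM}, under a restriction on the nodes which holds throughout the intervals considered there (Theorem \ref{thm_explicit}).

Our tools are classical. Bj\"orck and Pereyra \cite{BP} expressed the divided difference algorithm through bidiagonal matrices. Related factorizations of Vandermonde and Newton matrices are in \cite{OP,yang,KMRR}, and more general triangular recurrences are in \cite{muhlbach,BW}. Rescaling the entries of a table is, in the language of planar networks, a gauge transformation \cite{postnikov}. Since \cite{DKM}, its authors have treated Cauchy--Vandermonde matrices of any rank \cite{DKM2}. Huang and Xue \cite{HX} handle consecutive repeated nodes by duplicating rows and columns of a matrix with distinct nodes, which leads to a different factorization.

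Section \ref{sec_bidiag} relates bidiagonal products to tables, and section \ref{sec_vand} recalls the Vandermonde-type matrices. The theorem of \cite{DKM} and its corollary are proved in section \ref{sec_main}. Section \ref{sec_explicit}, on which those proofs do not depend, derives the explicit formulas. The Appendix lists the data for further classes.

\section{Bidiagonal decompositions and triangular tables}
\label{sec_bidiag}

Given scalars $a_{ij}$ and $b_{ij}$, $1\le j<i\le n$, let
$$
\Pi(a,b)=F_1F_2\cdots F_{n-1},\qquad
F_k=\begin{bmatrix}
I_{n-k-1}\\
&1\\
&a_{n-k+1,1}&b_{n-k+1,1}\\
&&\ddots&\ddots\\
&&&a_{nk}&b_{nk}
\end{bmatrix}.
$$
Thus $a_{ij}$ and $b_{ij}$ are the subdiagonal and diagonal entries in row $i$ of $F_{n-i+j}$. We write $\Pi(a,1)$ when all $b_{ij}=1$.

An {\em ordinary bidiagonal decomposition} of $A$, with parameters $m_{ij}$, is a factorization
\begin{equation}
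A=L^{(1)}\cdots L^{(n-1)}\,\diag(m_{11},\ldots,m_{nn})\,U^{(n-1)}\cdots U^{(1)},
\label{BD}
\end{equation}
where the $L^{(k)}$ are the factors of $\Pi(m,1)$ and the $(U^{(k)})^T$ are formed in the same way from the $m_{ji}$, $j<i$. Neville elimination produces one for every nonsingular TN matrix \cite{GP,koev}.

An {\em $(a,b)$-table} is an array of scalars or row vectors $t_{ij}$, $1\le j\le i\le n$, such that
\begin{equation}
t_{ij}=a_{ij}\,t_{i-1,j}+b_{ij}\,t_{i,j+1},\qquad j<i.
\label{table}
\end{equation}
Its diagonal entries $t_{ii}$ may be prescribed freely, and \eqref{table} then gives the others in order of increasing $i-j$. The product $\Pi(a,b)$ carries out this computation.

\begin{lemma}
\label{lem}
In every $(a,b)$-table,
$$
\begin{bmatrix}t_{11}\\ \vdots\\ t_{n1}\end{bmatrix}
=\Pi(a,b)
\begin{bmatrix}t_{11}\\ \vdots\\ t_{nn}\end{bmatrix}.
$$
\end{lemma}

\begin{proof}
By \eqref{table}, the factor $F_k$ replaces the last $k$ members of the list
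$$
t_{11},\ldots,t_{n-k,1},\quad t_{n-k+1,2},\ldots,t_{n,k+1}
$$
by $t_{n-k+1,1},\ldots,t_{nk}$ and keeps the others. Apply this for $k=n-1,\ldots,1$.
\end{proof}

\section{Vandermonde-type matrices}
\label{sec_vand}

For nodes $x_1,\ldots,x_n$, let
\begin{equation}
v_{ii}=\prod_{k=1}^{i-1}(x_i-x_k),\qquad
v_{ij}=\prod_{k=i-j}^{i-2}\frac{x_i-x_{k+1}}{x_{i-1}-x_k},\quad j<i.
\label{v}
\end{equation}
Empty products equal $1$. These are the parameters $m_{ij}$, $j\le i$, of the Vandermonde matrix \cite{koev}, although we will not use that fact.

\begin{definition}[\cite{DKM}]
\label{def}
Let $f_1,\ldots,f_n$ be rational functions and let $J$ be a real interval with nonempty interior. The matrix $A=[f_j(x_i)]_{i,j=1}^n$ is of {\em Vandermonde type} on $J$ if, for all $x_1<\cdots<x_n$ in $J$, it is TN and has a decomposition \eqref{BD} with
$$
m_{ij}=s_{ij}v_{ij},\qquad j\le i,
$$
where the $s_{ij}$, $j\le i$, and the $m_{ji}$, $j<i$, are rational functions of the nodes with no singularities on $J^n$.
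\end{definition}

\section{Singularity-free bidiagonal decompositions}
\label{sec_main}

Put $d_{ij}=x_i-x_{i-j}$ for $j<i$. The new lower factors of \cite{DKM} are the factors of $\Pi(s,d)$, namely
$$
L_k=\begin{bmatrix}
I_{n-k-1}\\
&1\\
&s_{n-k+1,1}&x_{n-k+1}-x_{n-k}\\
&&\ddots&\ddots\\
&&&s_{nk}&x_n-x_{n-k}
\end{bmatrix}.
$$

\begin{theorem}[{\cite[Thm.~4.1]{DKM}}]
\label{thm_main}
Suppose that the denominators in \eqref{v} are nonzero, as they are for distinct nodes. Let $m_{ij}=s_{ij}v_{ij}$ for $j<i$, where the $s_{ij}$ are arbitrary. Then
$$
L_1\cdots L_{n-1}=L^{(1)}\cdots L^{(n-1)}\,\diag(v_{11},\ldots,v_{nn}).
$$
\end{theorem}

\begin{proof}
Let $p_{ij}=d_{i1}\cdots d_{i,j-1}$, so that \eqref{v} reads $v_{ii}=p_{ii}$ and $v_{ij}=p_{ij}/p_{i-1,j}$. Take the $(s,d)$-table in which $t_{ii}$ is the $i$th row of $I$. Its recurrence, multiplied by $p_{ij}$, is
$$
p_{ij}t_{ij}=m_{ij}\,(p_{i-1,j}t_{i-1,j})+p_{i,j+1}t_{i,j+1}.
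$$
So $(p_{ij}t_{ij})$ is an $(m,1)$-table with diagonal entries $v_{ii}t_{ii}$. By Lemma \ref{lem}, the two sides of the asserted identity are the first columns of these two tables. They coincide because $p_{i1}=1$.
\end{proof}

\begin{corollary}[{\cite[Cor.~4.1]{DKM}}]
A Vandermonde-type matrix satisfies
\begin{equation}
A=L_1\cdots L_{n-1}\,\diag(s_{11},\ldots,s_{nn})\,U^{(n-1)}\cdots U^{(1)}
\label{SBD}
\end{equation}
at all complex nodes, distinct or not, where the matrices in \eqref{SBD} are defined.
\end{corollary}

\begin{proof}
Let $Q$ be the product of the denominators, in lowest terms, of all entries of these matrices. The difference of the two sides of \eqref{SBD}, multiplied by $Q$, has polynomial entries. By \eqref{BD} and Theorem \ref{thm_main}, they vanish whenever $x_1<\cdots<x_n$ lie in the interior of $J$. This is a nonempty open subset of $\mathbb R^n$, so they vanish identically, and \eqref{SBD} holds wherever $Q\ne0$.
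\end{proof}

\section{Explicit formulas without the ordinary decomposition}
\label{sec_explicit}

To use \eqref{SBD} for a given class of matrices, one must first know \eqref{BD}. For the classes worked out in \cite{DKM} we can avoid this step by writing down the tables themselves. All of their bases have the form
\begin{equation}
f_j=\alpha_1\cdots\alpha_{j-1}\,g_j,\qquad g_j=w\,\beta_j\cdots\beta_{n-1},
\label{basis}
\end{equation}
where $w$ is a rational function and $\alpha_k,\beta_k$, $1\le k<n$, are polynomials of degree at most one. We denote their slopes by $\alpha_k',\beta_k'$ and set $\beta_0=1$, $g_0=g_1$.

We use three standard properties of divided differences \cite{deboor}, all valid for repeated nodes. A divided difference on $i$ nodes annihilates polynomials of degree at most $i-2$. Further, if $r<i$, $u$ is a rational function with no pole at the nodes, and $\beta$ is a polynomial of degree at most one, then
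\begin{align}
(x_i-x_r)\,u[x_r,\ldots,x_i]&=u[x_{r+1},\ldots,x_i]-u[x_r,\ldots,x_{i-1}],
\label{dd}\\
(\beta u)[x_r,\ldots,x_i]&=\beta(x_r)\,u[x_r,\ldots,x_i]+\beta'\,u[x_{r+1},\ldots,x_i].
\label{leibniz}
\end{align}

\begin{theorem}
\label{thm_explicit}
Let the $f_j$ be given by \eqref{basis}. Let $x_1,\ldots,x_n$ be complex nodes, not necessarily distinct, none of which is a zero or pole of $w$ or a zero of some $\beta_k$. Then
$$
[f_j(x_i)]_{i,j=1}^n=\Pi(s,d)\,\diag\big(g_1(x_1),\ldots,g_n(x_n)\big)\,\Pi(a,b)^T,
$$
where, for $j<i$,
$$
s_{ij}=\frac{\beta_{j-1}(x_{i-j})\,g_j(x_i)}{g_{j-1}(x_{i-1})},\qquad
a_{ij}=\frac{\alpha_{i-j}(x_j)}{\beta_{i-1}(x_j)},\qquad
b_{ij}=\alpha_{i-j}'-a_{ij}\beta_{i-1}'.
$$
\end{theorem}

\begin{proof}
We have $\alpha_{i-j}(x)=a_{ij}\beta_{i-1}(x)+b_{ij}(x-x_j)$, since the two sides have the same slope and agree at $x_j$. Hence the functions
$$
\phi_{ij}=(x-x_1)\cdots(x-x_{j-1})\,\alpha_1\cdots\alpha_{i-j}\,g_i
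$$
form an $(a,b)$-table with $\phi_{i1}=f_i$. Writing $\phi=(\phi_{11},\ldots,\phi_{nn})$, we get from Lemma \ref{lem} that $(f_1,\ldots,f_n)=\phi\,\Pi(a,b)^T$.

Now consider the row vectors
$$
t_{ij}=g_{j-1}(x_i)\cdot(\phi/g_{j-1})[x_{i-j+1},\ldots,x_i].
$$
Since $t_{i1}=\phi(x_i)$, Lemma \ref{lem} completes the proof once we show that they form an $(s,d)$-table and that $t_{ii}$ is $g_i(x_i)$ times the $i$th row of $I$.

Multiplying \eqref{leibniz} by $x_i-x_r$ and using \eqref{dd} gives
$$
(x_i-x_r)\,(\beta u)[x_r,\ldots,x_i]
=\beta(x_i)\,u[x_{r+1},\ldots,x_i]-\beta(x_r)\,u[x_r,\ldots,x_{i-1}].
$$
Take $r=i-j$, $\beta=\beta_{j-1}$, and $u=\phi/g_{j-1}$, so that $\beta u=\phi/g_j$. After multiplication by $g_j(x_i)$, this becomes $d_{ij}t_{i,j+1}=t_{ij}-s_{ij}t_{i-1,j}$, the required recurrence.

It remains to find the $l$th component of $t_{ii}$. For $l<i$ it is zero, because $\phi_{ll}/g_{i-1}$ is a polynomial of degree at most $i-2$. For $l\ge i$, apply \eqref{leibniz} with $\beta=x-x_r$ for $r=1,\ldots,i-1$. Each application removes the factor $x-x_r$ together with the node $x_r$. The component is therefore $g_l(x_i)\prod_{k=i}^{l-1}(x_i-x_k)$, which is $g_i(x_i)$ for $l=i$ and zero for $l>i$.
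\end{proof}

If the $b_{ij}$ are nonzero, the upper factors can be given unit diagonals. Indeed, the proof of Theorem \ref{thm_main} applies with $(a,b)$ in place of $(s,d)$ and $\pi_{ij}=b_{i1}\cdots b_{i,j-1}$ in place of $p_{ij}$. It brings the decomposition to the form \eqref{SBD}, with
\begin{equation}
m_{ji}=a_{ij}\frac{\pi_{ij}}{\pi_{i-1,j}},\quad j<i,\qquad s_{ii}=g_i(x_i)\,\pi_{ii}.
\label{unit}
\end{equation}

\subsection{Ordinary Vandermonde matrices}

Here $w=\beta_k=1$ and $\alpha_k=x$, so there is no restriction on the nodes. We obtain \eqref{SBD} with $s_{ij}=1$ for $j\le i$ and $m_{ji}=x_j$ for $j<i$. The $(s,d)$-table is Newton's table of divided differences, as in \eqref{example}.

\subsection{$q$-Bernstein--Vandermonde matrices}

Let $0<q\le1$, $[k]=1+q+\cdots+q^{k-1}$, and $\rho_k=[n-k]/[k]$. The $q$-Bernstein basis of degree $n-1$ is \eqref{basis} with $w=1$, $\alpha_k=\rho_kx$, and $\beta_k=1-q^{n-1-k}x$. For nodes outside $\{1,q^{-1},\ldots,q^{2-n}\}$, Theorem \ref{thm_explicit} gives $b_{ij}=\rho_{i-j}/(1-q^{n-i}x_j)$ and $a_{ij}=x_jb_{ij}$. With \eqref{unit}, we obtain
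\begin{align*}
s_{ij}&=\frac{1-q^{n-j}x_{i-j}}{1-q^{n-j}x_{i-1}}\prod_{k=0}^{n-1-j}\frac{1-q^kx_i}{1-q^kx_{i-1}},\qquad j<i,\\
m_{ji}&=\frac{\rho_{i-1}\,x_j}{1-q^{n-i}x_j}\prod_{k=1}^{j-1}\frac{1-q^{n-i+1}x_k}{1-q^{n-i}x_k},\qquad j<i,\\
s_{ii}&=\rho_1\cdots\rho_{i-1}\,\frac{\prod_{k=0}^{n-1-i}(1-q^kx_i)}{\prod_{k=1}^{i-1}(1-q^{n-i}x_k)}.
\end{align*}
These are the formulas of \cite[sec.~5.2]{DKM}.

\section{Appendix}

The other four classes with explicit formulas in \cite{DKM} arise from \eqref{basis} as follows. For the first three, the hypothesis of Theorem \ref{thm_explicit} holds for all nodes in $[0,1)$. For the last, it holds for all nodes in $[0,\infty)$.

\begin{itemize}
\item {\em Lupa\c{s} matrices}, $0<q\le1$:
$$
\alpha_k=q^{k-1}\rho_k\,x,\qquad \beta_k=1-x,\qquad w=\prod_{r=1}^{n-2}\frac1{1-x+q^rx}.
$$

\item {\em $h$-Bernstein--Vandermonde matrices}, $h\ge0$:
\begin{gather*}
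\alpha_k=\frac{n-k}{k}\big(x+(k-1)h\big),\qquad \beta_k=1-x+(n-1-k)h,\\
w=\prod_{r=0}^{n-2}\frac1{1+rh}.
\end{gather*}

\item {\em Rational Bernstein--Vandermonde matrices} with weights $w_1,\ldots,w_n>0$:
\begin{gather*}
\alpha_k=\frac{w_{k+1}}{w_k}\cdot\frac{n-k}{k}\,x,\qquad \beta_k=1-x,\\
w=\frac{w_1}{\sum_{r=1}^n w_r\binom{n-1}{r-1}x^{r-1}(1-x)^{n-r}}.
\end{gather*}

\item {\em Cauchy--Vandermonde matrices} with one pole $-c<0$ of multiplicity $\sigma$:
$$
\alpha_k=\begin{cases}x+c,&k\le\sigma,\\ x,&k>\sigma,\end{cases}
\qquad \beta_k=1,\qquad w=(x+c)^{-\sigma}.
$$
\end{itemize}

The common form \eqref{basis} is familiar from determinant evaluations; see Krattenthaler \cite[Lemma~3]{kratt}.

\end{document}
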